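\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FC}{\mathcal{F}_{\mathcal{C}}}
\newcommand{\Efix}{\mathcal{E}_{\mathrm{fix}}}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\fh}{\hat{f}}
\newcommand{\fw}{f^{\diamond}_{\rho}}
\newcommand{\yw}{y^{\diamond}}
\newcommand{\WOpt}{\widetilde{\Opt}^{\diamond}(\fw)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_n}

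\title{\normalfont Comparing Two Copies: A Short Proof of the\\
Wild Refitting Guarantee under Bregman Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hu and Simchi-Levi that
wild refitting bounds the fixed-design excess risk of empirical risk minimization
under a Bregman loss. The deterministic step is a polarization identity in the
derivative space. The probabilistic step treats the noise and its randomly
re-signed version as two conditionally independent copies, and compares one
supremum at these two points. No expected supremum appears, and every tail bound
is derived here from the inequality $\cosh u\le e^{u^2/2}$. The argument recovers
the original theorem with smaller constants and removes the condition number of
the loss from the deviation term.
\end{abstract}

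\section{Introduction}
A flexible predictor fits part of the noise in its training data, so its training
error understates its risk. Classical bounds on this optimism require the
complexity of the function class, which is rarely available for a black-box model.
Wild refitting, introduced by \citet{W25} for the square loss, measures the
optimism by an experiment: one attaches random signs to the residuals, trains
again, and records how much of this artificial noise the model fits.
\citet{HS25a} extended the method to Bregman losses. Their main theorem bounds the
true optimism by the wild optimism, a pilot error, and a deviation term.

Their proof is considerably longer than this description suggests. Its
deterministic part uses a four-case sign analysis and a minimization over shells.
Its probabilistic part passes through three empirical processes and the
expectations of two of them. It calls repeatedly on an imported concentration
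theorem for convex Lipschitz functions, together with a Polyak--\L{}ojasiewicz
inequality and a quasi-triangle inequality for the loss. This leads us to ask:
\begin{center}
\emph{Can the true optimism be compared with the wild optimism directly,\\
using only elementary inequalities?}
\end{center}

\paragraph{Our Contribution}
We give such a proof, based on two observations. First, the algorithm perturbs the
derivative $\phi'$ of the potential, and both the optimism and the pilot error are
built from differences of derivatives. We therefore measure every distance in the
derivative space. There, polarization replaces the case analysis and the shells,
and the Euclidean triangle inequality replaces the quasi-triangle inequality.
Second, given the noise magnitudes, the noise $w$ and the re-signed noise
$\varepsilon w$ are independent and identically distributed. We compare a single
supremum at $w$ and at $\varepsilon w$, without locating its mean. This comparison
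has a short inductive proof, which we include, so the concentration theorem is no
longer needed. The outcome is Theorem~\ref{thm:main}, which contains the theorem
of Hu and Simchi-Levi (Corollary~\ref{cor:HS}). All citations are for credit; no
proof relies on them.

\paragraph{Paper Structure}
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model}
and~\ref{sec:algorithm} describe the model and the algorithm, and
Section~\ref{sec:guarantee} states the two lemmas and the theorem. The complete
proofs are in the appendices.

\paragraph{Notations}
A predictor $f$ is identified with the vector $(f(x_1),\dots,f(x_n))$. Products of
vectors, absolute values, and $\phi'$ act coordinatewise. We write $u\cdot v$ and
$\|u\|_2$ for the Euclidean inner product and norm, and set
$\ip{u}{v}=u\cdot v/n$ and $\|u\|_n=\|u\|_2/\sqrt n$. A \emph{Rademacher vector}
is uniformly distributed on $\{-1,1\}^n$.

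\section{Related Works}\label{sec:related}
Two lines of research bear on this paper: wild refitting, and concentration for
product measures.

\emph{Wild refitting} is due to \citet{W25}, whose proof for the square loss is the
closest predecessor of ours. We keep his decomposition: localize at the noiseless
solution, move the center to the fitted predictor, and split the noise into a
residual and a pilot part. His proof and that of \citet{HS25a} go from a supremum
to its expectation, move the center under the expectation, and return by
concentrating a second supremum. We remove this passage through expectations.
The Bregman algorithm and the form of its guarantee are those of \citet{HS25a}.
Later papers analyze other procedures, with two refits for asymmetric noise
\citep{HS25b} or with refits on subsamples \citep{HS26}.

\emph{Concentration} for suprema of Rademacher sums goes back to \citet{T88}.
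\citet{M91} derived it from an inequality between two exponential moments, the
convex property $(\tau)$. Our Lemma~\ref{lem:copies} is a consequence of that
property for uniform signs, and we claim no novelty for the lemma or its constant.
Our proof of it follows Maurey's coordinate-by-coordinate scheme, written directly
for suprema of linear forms and arranged so that the two-point step reduces to the
estimate behind the inequality of \citet{H63}.

\section{Model: Empirical Risk Minimization under a Bregman Loss}\label{sec:model}
We work in the setting of \citet{HS25a}. The covariates $x_1,\dots,x_n$ are fixed,
and we observe $y=f^*+w$. The noises $w_1,\dots,w_n$ are independent and
symmetric with mean zero; their laws may differ. A differentiable potential
$\phi:\RR\to\RR$ defines the loss and its empirical average,
\[
D_\phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b),\qquad
L_n(u,v)=\frac1n\sum_{i=1}^n D_\phi(u_i,v_i).
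\]

\begin{assumption}\label{ass:phi}
The potential is $\alpha$-strongly convex and $\beta$-smooth, that is,
$0<\alpha\le\frac{\phi'(a)-\phi'(b)}{a-b}\le\beta$ for all $a\ne b$.
We write $\kappa=\beta/\alpha\ge1$.
\end{assumption}

This assumption is in force throughout. It enters our estimates through one
standard fact \citep[see][Section~2.1]{N04}.

\begin{proposition}\label{prop:sandwich}
For all $u,v\in\RR^n$,
\[
2\alpha L_n(u,v)\le\|\phi'(u)-\phi'(v)\|_n^2\le2\beta L_n(u,v).
\]
\end{proposition}

Let $\cF$ be an arbitrary function class, and let $\FC$ consist of those $f\in\cF$
whose values $f(x_i)$ all lie in a given compact set $\mathcal C$. For a response
vector $v$, the training procedure returns a minimizer $\Alg(v)$ of $L_n(v,f)$
over $f\in\FC$. The fitted predictor is $\fh=\Alg(y)$. The noiseless solution
$f^\dagger=\Alg(f^*)$ is deterministic. With $y'$ an independent copy of $y$, the
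\emph{excess risk} and the \emph{true optimism} are
\[
\Efix(\fh)=\EE_{y'}\big[L_n(y',\fh)-L_n(y',f^*)\big],\qquad
\Opt^*(\fh)=\ip{\phi'(f^*)-\phi'(\fh)}{w}.
\]
As in \citet{HS25a}, it is enough to control the second quantity.

\begin{proposition}\label{prop:risk}
$\Efix(\fh)=L_n(f^*,\fh)\le L_n(y,\fh)+|\Opt^*(\fh)|$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:model}.

\section{Wild Refitting in the Derivative Space}\label{sec:algorithm}
Algorithm~\ref{alg:wild} recalls the procedure. Its wild responses are well
defined because $\phi'$ is a bijection of $\RR$.

\begin{algorithm}[ht]
\caption{Wild refitting under a Bregman loss \citep{HS25a}}\label{alg:wild}
\begin{algorithmic}[1]
\Require Procedure $\Alg$, responses $y$, noise scale $\rho>0$.
\State Fit $\fh=\Alg(y)$ and form the residuals $\tilde w=y-\fh$.
\State Draw a Rademacher vector $\varepsilon$, independent of $(y,\fh)$.
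\State Define $\yw$ by $\phi'(\yw)=\phi'(\fh)-\rho\,\varepsilon\tilde w$.
\State Refit $\fw=\Alg(\yw)$, and return $\fh$, $\yw$ and $\fw$.
\end{algorithmic}
\end{algorithm}

When $\rho$ is tuned, the same $\varepsilon$ is used at every scale. The outputs
determine the \emph{wild optimism},
\[
\WOpt=\frac{\beta}{\rho}L_n(\fh,\fw)+\frac{\beta}{\rho}L_n(\fh,\yw)
-\frac{\alpha^2}{\beta\rho}L_n(\yw,\fw).
\]

\section{Bounding the Excess Risk by a Direct Comparison}\label{sec:guarantee}
Our first lemma is deterministic. It is the counterpart of the key lemma of
\citet{HS25a}: the wild optimism bounds the correlation with the wild noise of
every feasible predictor that is no farther from $\fh$ than the refit is.

\begin{lemma}\label{lem:refit}
If $\rho>0$ and $f\in\FC$ satisfy $L_n(\fh,f)\le L_n(\fh,\fw)$, then
\[
\ip{\phi'(\fh)-\phi'(f)}{\varepsilon\tilde w}\le\WOpt.
\]
\end{lemma}

Our second lemma lets us exchange the signs of the noise for fresh ones. The cost
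depends only on the radius of the index set.

\begin{lemma}\label{lem:copies}
Let $T\subset\RR^n$ be nonempty with $\|a\|_2\le R$ for all $a\in T$, and let
$F(z)=\sup_{a\in T}a\cdot z$. For independent Rademacher vectors $\sigma,\sigma'$
and any $t>0$,
\[
\PP\big(F(\sigma)>F(\sigma')+2\sqrt2\,Rt\big)\le e^{-t^2}.
\]
\end{lemma}

To state the theorem, put $\hat r_n=\sqrt{L_n(f^\dagger,\fh)}$, and define the
\emph{pilot error} at radius $s\ge0$ by
\[
A_n(s)=\sup_{f\in\cF:\ L_n(\fh,f)\le s^2}
\ip{\phi'(\fh)-\phi'(f)}{\varepsilon(\fh-f^*)}.
\]

\begin{theorem}\label{thm:main}
Fix $r\ge0$ and $0<\delta<1$. With probability at least $1-5\delta$ the following
holds. If $\hat r_n\le r$, then for every $\rho>0$ with
$\sqrt{L_n(\fh,\fw)}\ge2\sqrt\kappa\,r$,
\[
|\Opt^*(\fh)|\le\WOpt+A_n(2\sqrt\kappa\,r)
+\Big[\sqrt{L_n(f^*,f^\dagger)}+3r\Big]
\frac{2\|w\|_\infty\sqrt{\beta\log(1/\delta)}}{\sqrt n}.
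\]
\end{theorem}

The lemmas and the theorem are proved in Appendix~\ref{app:guarantee}. Since $A_n$
is nondecreasing and
\[
\sqrt\beta\le\frac{\beta^{3/2}}{\alpha}
\le\frac{\beta^{3/2}\vee\beta^2}{\alpha^{3/2}\wedge\alpha},
\]
Theorem~\ref{thm:main} and Proposition~\ref{prop:risk} give the original statement
term by term.

\begin{corollary}[Main theorem of \citealp{HS25a}]\label{cor:HS}
Fix $r\ge0$ and $0<\delta<1$. With probability at least $1-8\delta$, whenever
$\hat r_n\le r$ and $\rho>0$ satisfies $\sqrt{L_n(\fh,\fw)}=3\sqrt\kappa\,r$, we
have
\[
|\Opt^*(\fh)|\le U\qquad\text{and}\qquad\Efix(\fh)\le L_n(y,\fh)+U,
\]
where
\[
U=|\WOpt|+A_n(3\sqrt\kappa\,r)+\Big[\sqrt{L_n(f^*,f^\dagger)}+5r\Big]
\frac{2\|w\|_\infty(\beta^{3/2}\vee\beta^2)\sqrt{\log(1/\delta)}}
{(\alpha^{3/2}\wedge\alpha)\sqrt n}.
\]
\end{corollary}

Each part of the bracket in Theorem~\ref{thm:main} pays for one step of the proof.
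Replacing $f^*$ by $f^\dagger$ costs $\sqrt{L_n(f^*,f^\dagger)}$, exchanging $w$
for $\varepsilon w$ costs $2r$, and moving the center from $f^\dagger$ to $\fh$
costs $r$.

\begin{remark}[The radius and the scale]\label{rem:radius}
The radius $r$ is fixed before the signs are drawn. This is also how it is treated
in the proof of \citet{HS25a}, which applies concentration to a fixed ball around
$f^\dagger$. The conditions on $\hat r_n$ and $\rho$ are random, so we have placed
them inside the event, and $\rho$ may depend on $(y,\varepsilon)$ in any way.
Our smaller constants also accommodate a radius chosen from the data within a
fixed range $[r_0,(3/2)^{K-1}r_0]$. Apply Theorem~\ref{thm:main} at the $K$ radii
$(3/2)^kr_0$, $0\le k<K$, and round $r$ up to the nearest of them, $r'$. As
$2r'\le3r$ and $3r'\le5r$, the bounds of Corollary~\ref{cor:HS} hold
simultaneously over that range with probability at least $1-5K\delta$.
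\end{remark}

\section{Discussion}
The guarantee for wild refitting rests on polarization in the derivative space and
on a comparison between two copies of the noise. The proof also shows where each
hypothesis is used. Optimality of the training procedure enters once, for the
refit in Lemma~\ref{lem:refit}. Symmetry of the noise serves only to make its signs
a Rademacher vector. Like the original theorem, our bound contains the pilot error
and requires an upper bound on $\hat r_n$. Estimating these two quantities is a
separate problem, on which we refer to \citet{HS25a,HS25b}.

\appendix

\section{A Supporting Lemma}
Comparing power series gives $\cosh u\le e^{u^2/2}$ for all real $u$.

\begin{lemma}[Hoeffding's inequality]\label{lem:hoeffding}
For $a\in\RR^n$, a Rademacher vector $\sigma$, and $t>0$, we have
$\PP(a\cdot\sigma>\sqrt2\,\|a\|_2\,t)\le e^{-t^2}$.
\end{lemma}
\begin{proof}
We may assume $a\ne0$. Since
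$\EE e^{\lambda a\cdot\sigma}=\prod_i\cosh(\lambda a_i)\le e^{\lambda^2\|a\|_2^2/2}$,
Markov's inequality with $\lambda=\sqrt2\,t/\|a\|_2$ gives the claim.
\end{proof}

\section{Proofs in Section~\ref{sec:model}}\label{app:model}
\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
The function $\phi'$ is Lipschitz, with $\alpha\le\phi''\le\beta$ almost
everywhere. Compare
\[
D_\phi(a,b)=\int_b^a\big(\phi'(s)-\phi'(b)\big)\,ds
\quad\text{and}\quad
\tfrac12\big(\phi'(a)-\phi'(b)\big)^2
=\int_b^a\big(\phi'(s)-\phi'(b)\big)\phi''(s)\,ds.
\]
The common factor has the sign of $a-b$ throughout, so the second integral lies
between $\alpha$ and $\beta$ times the first. Now average over the coordinates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
By the definition of $D_\phi$, for every $v\in\RR^n$,
\[
L_n(v,\fh)-L_n(v,f^*)=L_n(f^*,\fh)+\ip{\phi'(f^*)-\phi'(\fh)}{v-f^*}.
\]
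For the equality, take $v=y'$ and use $\EE y'=f^*$. For the inequality, take $v=y$
and use $L_n(y,f^*)\ge0$.
\end{proof}

\section{Proofs in Section~\ref{sec:guarantee}}\label{app:guarantee}

\subsection{Proof of Lemma~\ref{lem:refit}}
Since $\rho\,\varepsilon\tilde w=\phi'(\fh)-\phi'(\yw)$, polarization and
Proposition~\ref{prop:sandwich} give
\begin{align*}
2\rho\,\ip{\phi'(\fh)-\phi'(f)}{\varepsilon\tilde w}
&=\|\phi'(\fh)-\phi'(f)\|_n^2+\|\phi'(\fh)-\phi'(\yw)\|_n^2
  -\|\phi'(\yw)-\phi'(f)\|_n^2\\
&\le2\beta L_n(\fh,f)+2\beta L_n(\fh,\yw)-2\alpha L_n(\yw,f).
\end{align*}
Here $L_n(\fh,f)\le L_n(\fh,\fw)$ by hypothesis, and
$L_n(\yw,f)\ge L_n(\yw,\fw)\ge0$ because $\fw$ is a minimizer. As
$\alpha\ge\alpha^2/\beta$, the right side is at most $2\rho\,\WOpt$. \qed

\subsection{Proof of Lemma~\ref{lem:copies}}
We may assume that $R>0$ and, by taking the closure, that $T$ is compact. It
suffices to prove
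\begin{equation}\label{eq:mgf}
\EE e^{F(\sigma)-F(\sigma')}=\EE e^{F}\;\EE e^{-F}\le e^{2R^2}.
\end{equation}
Indeed, apply \eqref{eq:mgf} to $\lambda T$ with $\lambda=t/(\sqrt2R)$. Markov's
inequality then bounds the probability in the lemma by
$\exp(2\lambda^2R^2-2\sqrt2\,\lambda Rt)=e^{-t^2}$.

We charge for the coordinates one at a time. For $0\le k\le n$ and
$z\in\{-1,1\}^n$, let
\[
F_k(z)=\max_{a\in T}\Big\{a\cdot z-2\sum_{i\le k}a_i^2\Big\},
\]
so that $F=F_0\ge F_1\ge\dots\ge F_n\ge F-2R^2$. Write $\EE_k$ for the average
over $z_k$ alone.

\paragraph{One coordinate.}
We claim that, for $1\le k\le n$,
\begin{equation}\label{eq:step}
\EE_ke^{F_k}\;\EE_ke^{-F_{k-1}}\le1.
\end{equation}
Let $p,q\in\{-1,1\}^n$ differ exactly in coordinate $k$, labelled so that
$c:=F_{k-1}(q)\le F_{k-1}(p)$. Let $a$ attain the maximum in $F_k(p)$, and put
$u=\min\{F_{k-1}(p)-c,\ 2|a_k|\}\ge0$. The number
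\[
F_k(p)+2a_k^2=a\cdot p-2\sum_{i<k}a_i^2
\]
is at most $F_{k-1}(p)$. It is also at most $c+2|a_k|$, because
$a\cdot p\le a\cdot q+2|a_k|$. Hence it is at most $c+u$. Since $2a_k^2\ge u^2/2$,
we have
\[
F_k(p)\le c+u-u^2/2,\qquad F_k(q)\le c,\qquad
F_{k-1}(p)\ge c+u,\qquad F_{k-1}(q)=c.
\]
Four times the left side of \eqref{eq:step} is therefore at most
\[
(1+e^{u-u^2/2})(1+e^{-u})
=2+2e^{-u^2/2}\cosh u-(1-e^{-u})(1-e^{-u^2/2})\le4.
\]

\paragraph{All coordinates.}
Let $V_k=\EE_1\cdots\EE_k\,e^{F_k}$. The harmonic mean of two positive numbers is
jointly concave, so \eqref{eq:step} and Jensen's inequality give
\[
V_k\le\EE_1\cdots\EE_{k-1}\Big[\big(\EE_ke^{-F_{k-1}}\big)^{-1}\Big]
\le\big(\EE_k[1/V_{k-1}]\big)^{-1}.
\]
Thus $\EE[1/V_k]$ is nondecreasing in $k$. Now $V_0=e^F$, while $V_n$ is the
constant $\EE e^{F_n}\ge e^{-2R^2}\EE e^F$. It follows that
$\EE e^{-F}\le1/V_n\le e^{2R^2}/\EE e^F$, which is \eqref{eq:mgf}. \qed

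\subsection{Proof of Theorem~\ref{thm:main}}
Put $t=\sqrt{\log(1/\delta)}$, $\tau=2t\|w\|_\infty\sqrt{\beta/n}$ and
$m=\sqrt{L_n(f^*,f^\dagger)}$. Define
\[
g_f=\phi'(f^\dagger)-\phi'(f),\qquad
\cG=\{f\in\FC:L_n(f^\dagger,f)\le r^2\},\qquad
Z(v)=\sup_{f\in\cG}\ip{g_f}{v}.
\]
The set $\cG$ is deterministic and contains $f^\dagger$. If either
$L_n(f^\dagger,f)$ or $L_n(f,f^\dagger)$ is at most $s^2$, then
Proposition~\ref{prop:sandwich} gives
\begin{equation}\label{eq:norm}
\|g_f\|_n\le\sqrt{2\beta}\,s,\qquad\text{and hence}\qquad
\sqrt2\,\|g_fw/n\|_2\,t\le s\tau.
\end{equation}

\paragraph{The event.}
By symmetry and independence, $w=\sigma|w|$ for a Rademacher vector $\sigma$
independent of $|w|$ (toss a fair coin where $w_i=0$). Given $|w|$, both
$(\sigma,\varepsilon\sigma)$ and $(-\sigma,\varepsilon\sigma)$ are pairs of
independent Rademacher vectors. Consider the inequalities
\begin{align}
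|\ip{g_{f^*}}{w}|&\le m\tau,\label{eq:a}\\
\max\{Z(w),Z(-w)\}&\le Z(\varepsilon w)+2r\tau,\label{eq:b}\\
\ip{g_{\fh}}{\varepsilon w}&\le\hat r_n\tau.\label{eq:c}
\end{align}
We bound their failure probabilities using \eqref{eq:norm} with $s=m$, $r$ and
$\hat r_n$, respectively. For \eqref{eq:a}, condition on $|w|$ and apply
Lemma~\ref{lem:hoeffding} to $\pm\sigma$, which gives $2\delta$. For
\eqref{eq:b}, condition on $|w|$ and apply Lemma~\ref{lem:copies} to the two pairs
above with $T=\{g_f|w|/n:f\in\cG\}$, which gives $2\delta$. For \eqref{eq:c},
condition on $(w,\fh)$ and apply Lemma~\ref{lem:hoeffding} to $\varepsilon$, which
gives $\delta$. So all three hold with probability at least $1-5\delta$. None of
them involves $\rho$.

\paragraph{The bound.}
On this event, suppose that $\hat r_n\le r$ and $L_n(\fh,\fw)\ge4\kappa r^2$. Then
$\fh\in\cG$. Since $\Opt^*(\fh)=\ip{g_{\fh}-g_{f^*}}{w}$, inequalities
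\eqref{eq:a} and \eqref{eq:b} give
\begin{equation}\label{eq:half}
|\Opt^*(\fh)|\le Z(\varepsilon w)+(m+2r)\tau.
\end{equation}
Take any $f\in\cG$, and note that $g_f-g_{\fh}=\phi'(\fh)-\phi'(f)$. By
Proposition~\ref{prop:sandwich} and \eqref{eq:norm},
\[
L_n(\fh,f)\le\frac{(\|g_f\|_n+\|g_{\fh}\|_n)^2}{2\alpha}
\le4\kappa r^2\le L_n(\fh,\fw).
\]
Writing $w=\tilde w+(\fh-f^*)$, we obtain
\begin{align*}
\ip{g_f}{\varepsilon w}
&=\ip{g_f-g_{\fh}}{\varepsilon\tilde w}
 +\ip{g_f-g_{\fh}}{\varepsilon(\fh-f^*)}
 +\ip{g_{\fh}}{\varepsilon w}\\
&\le\WOpt+A_n(2\sqrt\kappa\,r)+r\tau,
\end{align*}
by Lemma~\ref{lem:refit}, the definition of $A_n$, and \eqref{eq:c}, in that
order. Taking the supremum over $f\in\cG$ and substituting into \eqref{eq:half}
proves the theorem. \qed

\end{document}
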